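\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[T1]{fontenc}
\usepackage{a4}
\usepackage{amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Coll}{\mathrm{Coll}}

\title{Breaking Ties Between Infinite Utility Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative to an inaccessible cardinal, it is consistent with ZF and dependent choice that complete, transitive, equitable, and Paretian preferences on infinite utility streams exist, while every acyclic equitable relation leaves a set of pairs of outer measure one unranked. Svensson's existence theorem is thus compatible with the acyclic case of a claim of Zame that Greinecker and Nielsen refuted using the axiom of choice. We also separate the extension theorems behind the two constructions: in ZF alone, Hansson's theorem does not imply Szpilrajn's, or even choice for sequences of pairs.
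\end{abstract}

\section*{Introduction}

A planner who ranks infinite streams of utilities, one utility for each generation, may want the ranking to ignore finite reshufflings of the generations and to respond to any gain of any generation. Call complete and transitive preferences with both properties \emph{ethical}. \citet{Svensson1980} obtained ethical preferences from the axiom of choice, and \citet{Zame2007} and \citet{Lauwers2010} showed that dependent choice is not enough. Zame also asserted that equity forces indecision, in the sense that the pairs that are not strictly ranked have outer measure one. \citet{GreineckerNielsen2025} refuted this with ethical preferences that rank almost every pair strictly.

Their proof departs from Svensson's in a single step. Svensson completes a preorder while keeping its strict comparisons, which is possible by a theorem of \citet{Hansson1968} and may introduce ties. Greinecker and Nielsen use the theorem of \citet{Szpilrajn1930}, which introduces none. We ask whether this step is more than bookkeeping. Can a planner who has been handed ethical preferences get rid of almost all ties without appealing to choice a second time?

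In general, she cannot. Assuming the consistency of an inaccessible cardinal, there is a model of set theory with dependent choice in which ethical preferences exist and Zame's assertion is true of every acyclic equitable relation. It does not help to discard the given preferences, or to give up completeness and the Pareto criterion. It does help to allow cycles. The two extension theorems differ in strength as well. In a second model, which needs no inaccessible cardinal but lacks dependent choice, Hansson's theorem holds for all preorders and Szpilrajn's fails.

The closest earlier work is that of \citet{Serafin2024} and \citet{FataliniSerafin2026}, who use the methods of \citet{LarsonZapletal2020} to complete various Borel preorders without adding a free ultrafilter on $\N$. Fatalini and Serafin cover ethical preferences, and our first model is obtained by their forcing. What is new is the conclusion we draw about it. A free ultrafilter yields an acyclic equitable relation that ranks almost all pairs, and we exclude every such relation.\footnote{Given the ultrafilter, prefer $x$ to $y$ if the tail $(x_n,x_{n+1},\ldots)$ is lexicographically above the tail $(y_n,y_{n+1},\ldots)$ for a set of $n$ in the ultrafilter. Only eventually equal streams remain unranked.} Fatalini and Serafin also remark that, without choice, an individual partial order can have a completion with ties and none without. We know of no earlier separation of the two general theorems.

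\section*{Preliminaries and Main Results}

Let $\N=\{0,1,\ldots\}$. Let $X$ be $[0,1]^\N$ with the product of Lebesgue measures or $\{0,1\}^\N$ with the coin-flipping measure, and let $\mu$ be the product measure on $X\times X$. The group $\mathbb{F}$ of permutations of $\N$ that move only finitely many periods acts on $X$. A relation $\succ$ on $X$ is \emph{equitable} if $x\succ y$ implies $\sigma(x)\succ\tau(y)$ for all $\sigma,\tau\in\mathbb{F}$. It is \emph{acyclic} if there is no cycle $x^1\succ\cdots\succ x^n\succ x^1$ with $n\geq1$; every transitive irreflexive relation is acyclic. It \emph{ranks} the pair $(x,y)$ if $x\succ y$ or $y\succ x$. A complete and transitive relation is \emph{ethical} if its asymmetric part $\succ$ is equitable and $x\succ y$ whenever $x\geq y$ coordinatewise and $x\neq y$.

\emph{Szpilrajn's theorem} says that every partial order extends to a linear order. \emph{Hansson's theorem} says that for every preorder $\leq$ there is a complete and transitive relation $\preceq$ on the same set such that $a\leq b$ implies $a\preceq b$ and $a<b$ implies $a\prec b$. We write ZF for Zermelo--Fraenkel set theory, ZFC for ZF with choice, and DC for dependent choice.

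\begin{theorem}\label{zame}
If ZFC with an inaccessible cardinal is consistent, then so is ZF+DC together with the following statements, for both $X=[0,1]^\N$ and $X=\{0,1\}^\N$.
\begin{enumerate}
\item[(i)] There is an ethical relation on $X$.
\item[(ii)] For every acyclic equitable relation on $X$, the set of pairs that it does not rank has outer measure one.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{hansson}
If ZF is consistent, then so is ZF together with Hansson's theorem and the existence of a sequence of two-element sets without a choice function. In particular, Hansson's theorem does not imply Szpilrajn's theorem in ZF.
\end{theorem}

Both proofs use the following terminology. A system of \emph{requirements} on a set consists of weak requirements $a\preceq b$ and strict requirements $a\prec b$. The requirements of a preorder are its weak and strict comparisons. A system is \emph{consistent} if no cycle of requirements contains a strict one. If Szpilrajn's theorem holds, or if the set is well-orderable, then every consistent system is met by a complete and transitive relation \citep{Suzumura1976}. To see this, take the reflexive and transitive closure and linearly extend the quotient order.

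\section*{Proof of Theorem \ref{zame}}

We first turn (ii) into a combinatorial statement. We then add ethical preferences to Solovay's model by countable approximations and suppose that (ii) fails. Some approximation then decides a strict comparison between two generic points. We arrange five copies of this situation around a pentagon and show that the five approximations are compatible. Together they force a cycle.

\subsection*{From measure to combinatorics}

Let $k_n=2^{n+2}$, $C=\prod_{n}\mathbb{Z}/k_n\mathbb{Z}$, and $C_n=\prod_{i<n}\mathbb{Z}/k_i\mathbb{Z}$. For $s\in C_n$, let $[s]\subseteq C$ be the set of its extensions. Let $\Gamma\subseteq C$ be the countable group of eventually zero sequences. Two sequences of the same length, finite or infinite, are \emph{apart} if they differ in every coordinate. An \emph{orientation} is an acyclic relation $R$ on $C$ that ranks all apart pairs and such that $c\mathrel{R}d$ implies $(c+\gamma)\mathrel{R}(d+\delta)$ for all $\gamma,\delta\in\Gamma$.

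\begin{lemma}[ZF+DC]\label{measure}
If (ii) fails, there is an orientation.
\end{lemma}

\begin{proof}
Let $\succ$ be a counterexample. The ranked pairs contain a Borel set of positive measure. The union of its images under $\mathbb{F}\times\mathbb{F}$ consists of ranked pairs and has measure one by the Hewitt--Savage law. Both $[0,1]$ and $\{0,1\}$ are continuous measure-preserving images of $2^\N$, so we can pull $\succ$ back and assume $X=(2^\N)^\N$. An \emph{$m$-cylinder} specifies the first $m$ digits in each of the first $m$ periods. Put $\theta_n=|C_{n+1}|^{-2}$ and take a closed set $F$ of ranked pairs with $\mu(F)>1-\theta_0$.

We build a Cantor scheme in the manner of Mycielski and of Glimm and Effros. It consists of nonempty clopen sets $U_n\subseteq X$, starting with $U_0=X$, and finite permutations $\sigma_{n,j}$ for $j<k_n$, viewed as maps of $X$. For $s\in C_n$, write $\sigma_s=\sigma_{0,s(0)}\circ\cdots\circ\sigma_{n-1,s(n-1)}$ and $U_s=\sigma_sU_n$. We ensure that $\sigma_{n,j}U_{n+1}\subseteq U_n$, that $U_s$ lies in an $n$-cylinder, and that
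\begin{equation}\label{density}
\mu(F\mid U_s\times U_t)>1-\theta_n\quad\text{whenever $s,t\in C_n$ are apart.}
\end{equation}

Given stage $n$, draw points $z_j$, $j<k_n$, independently and uniformly from $U_n$. By \eqref{density}, with positive probability all pairs $(\sigma_sz_j,\sigma_tz_l)$ with $s,t$ apart and $j\neq l$ lie in $F$. By martingale convergence, we can fix the $z_j$ so that all these pairs are density points of $F$ with respect to cylinders. Let $O_j$ be the $m$-cylinder of $z_j$. For large $m>n$, the $\sigma_s$ move only periods below $m$, we have $O_j\subseteq U_n$, and $\mu(F\mid\sigma_sO_j\times\sigma_tO_l)>1-\theta_{n+1}$ for all these $s,t,j,l$.

For $N\geq m$, let $\sigma_{n,j}$ exchange the blocks of periods $[0,m)$ and $[N+jm,N+jm+m)$, and let $U_{n+1}=\bigcap_j\sigma_{n,j}O_j$. Then $\sigma_{n,j}U_{n+1}=O_j\cap S_j$ and $U_{s^\frown j}=\sigma_sO_j\cap S_j$, where $S_j$ depends only on periods from $N$ on and has a positive measure that does not depend on $N$. Approximating $F$ in measure by clopen sets shows that
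\[\lim_{N\to\infty}\mu(F\mid U_{s^\frown j}\times U_{t^\frown l})=\mu(F\mid\sigma_sO_j\times\sigma_tO_l).\]
A large $N$ therefore gives \eqref{density} at stage $n+1$.

Let $\varphi(c)$ be the unique point of $\bigcap_nU_{c|n}$. If $c$ and $d$ are apart, then $(\varphi(c),\varphi(d))\in F$, since $F$ is closed. If $c$ and $d$ agree from $n$ on, then $\sigma_{d|n}\circ\sigma_{c|n}^{-1}$ maps $\varphi(c)$ to $\varphi(d)$. Hence $\varphi(c)\succ\varphi(d)$ defines an orientation.
\end{proof}

\subsection*{The model}

Let $V$ satisfy ZFC, let $\kappa$ be inaccessible in $V$, let $V^*$ be an extension by the L\'evy collapse $\Coll(\omega,{<}\kappa)$, and let $W$ be the $L(\mathbb{R})$ of $V^*$. Call an extension of $V$ inside $V^*$ \emph{small} if it is generic for a poset of size less than $\kappa$. We use the standard facts from \citet{Solovay1970}. The model $W$ satisfies ZF+DC, and each of its elements is definable there from ordinals and a real. Every real lies in a small extension, and $V^*$ is a L\'evy collapse of every small extension $M$. In particular, the reals of $M$ are countable in $W$, generic filters over $M$ exist for posets of size less than $\kappa$, and the truth in $W$ of a statement with parameters in $M$ is definable in $M$, uniformly in $M$.

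Let $Y=\mathbb{R}^\N$. Write $a\leq^*b$ if $a(m)\leq b(m)$ for all but finitely many $m$, and $<^*$ for the asymmetric part. A \emph{ranking} is a complete and transitive relation on a subset of $Y$ that meets the requirements of $\leq^*$. One ranking \emph{extends} another if the second is a restriction of the first. In $W$, let $\mathbb{P}$ be the poset of rankings of countable sets, ordered by extension.

The requirements of a ranking $p$ and of $\leq^*$ are jointly consistent, because a run of $\leq^*$-steps between points of the domain of $p$ can be replaced by one $p$-step. So any point can be added to the domain of a condition, and $\mathbb{P}$ adds a ranking of all of $Y$. Comparing streams by the rank of their sequences of partial sums gives (i). Since $\mathbb{P}$ is $\sigma$-closed, the $\mathbb{P}$-extension of $W$ satisfies ZF+DC.

By Lemma \ref{measure}, it remains to show that this extension has no orientation. Suppose that $p_0\in\mathbb{P}$ forces $\dot R$ to be one. Replacing $V$ by a small extension, we may assume that $p_0\in V$ and that $\dot R$ is definable in $W$ from ordinals and a real of $V$. All generic filters below are taken in $V^*$.

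The next lemma is a form of \citet[Lemma 3.2]{FataliniSerafin2026}.

\begin{lemma}\label{between}
Let $M\subseteq M'$ be small extensions, and let $H$ be generic over $M'$ for a poset in $M$. If $a\in Y\cap M[H]$ and $b\in Y\cap M'$ are $\leq^*$-comparable, then some element of $Y\cap M$ lies weakly between them.
\end{lemma}

\begin{proof}
Say $a\leq^*b$. Take a name $\dot a\in M$ for $a$ and $q\in H$ that forces $\dot a(m)\leq b(m)$ for all $m\geq m_0$. For these $m$, let $d(m)$ be the supremum of the rationals that some extension of $q$ forces to be below $\dot a(m)$, and put $d(m)=0$ otherwise. Then $d\in M$ and $a\leq^*d\leq^*b$.
\end{proof}

\subsection*{An invariant ranking}

We need a ranking of a generic extension that is unaffected by finite changes of a generic point of $C$. \citet{LarsonZapletal2020} and \citet{Serafin2024} obtain invariance of this kind from ultrafilter limits. We obtain it from topological dynamics.

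In $V$, let $Z\subseteq\beta\Gamma$ be the universal minimal flow of the discrete group $\Gamma$. We use three of its properties \citep{Ellis1969}. There is a continuous equivariant map from $Z$ onto every minimal flow, and we fix one, $\pi:Z\to C$. Every continuous equivariant map from a minimal flow to $Z$ is a homeomorphism. Finally, $Z$ is extremally disconnected, so its clopen sets form a complete Boolean algebra.

A \emph{box} with \emph{stem} $s$ is a clopen set $q\subseteq Z$ with $\pi(q)=[s]$. Translates of boxes are boxes. A stem can be \emph{lengthened} to any extension $t$ by passing to $q\cap\pi^{-1}[t]$. Every nonempty clopen set $q$ contains a box: finitely many translates of $q$ cover $Z$, so the closed set $\pi(q)$ has an interior point.

The letter $G$ always denotes a filter of clopen subsets of $Z$ that is generic over $V$. It determines a point $c_G\in C$ by $\pi^{-1}[c_G|n]\in G$, and this point is Cohen generic because boxes are dense. For $\gamma\in\Gamma$, the filter $\gamma G$ is generic, $V[\gamma G]=V[G]$, and $c_{\gamma G}=c_G+\gamma$. We write $a(G)$ for the value of a name $a$. For every $G$, each nonempty clopen set belongs to some $\gamma G$. This gives a \emph{zero-one law}: a statement of the forcing language whose truth is unchanged by translating $G$ holds for all $G$ or for none.

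\begin{lemma}\label{invariant}
There is a name for a ranking $\preceq_G$ of $Y\cap V[G]$ that extends $p_0$, satisfies ${\preceq_{\gamma G}}={\preceq_G}$ for all $\gamma\in\Gamma$, and has the following property. Let $f,g:C\to Y$ be Borel functions in $V$, let $s,t$ be apart, and suppose that $f(d)\leq^*g(e)$ for comeager many $(d,e)$ in the space of apart pairs in $[s]\times[t]$. Then there are apart extensions $s',t'$ of $s,t$ such that, for every $G$,
\[f(d)\preceq_G g(e)\quad\text{for all }d\in[s']\cap(c_G+\Gamma)\text{ and }e\in[t']\cap(c_G+\Gamma).\]
The same holds with $<^*$ and $\prec_G$ in place of $\leq^*$ and $\preceq_G$.
\end{lemma}

\begin{proof}
\emph{Step 1: ordering functions of the tail.} Work in $V$. For each $N$, impose the following requirements on the Borel functions from $\prod_{i\geq N}\mathbb{Z}/k_i\mathbb{Z}$ to $Y$.
\begin{enumerate}
\item[(a)] Constant functions with values in the domain of $p_0$ are ordered as in $p_0$.
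\item[(b)] $f\preceq g$ if $f(x)\leq^*g(x)$ for comeager many $x$.
\item[(c)] $f\preceq g$ if $f(x)\leq^*g(y)$ for comeager many apart pairs $(x,y)$.
\end{enumerate}
In (b) and (c), the requirement is strict if $<^*$ holds on a comeager set. Given a cycle, choose apart $x,y$ such that $x$, $y$, $(x,y)$, and $(y,x)$ lie in all the relevant comeager sets. Go around the cycle twice, evaluating at $x$ initially and switching between $x$ and $y$ at each step of type (c). The number of switches is even, so we obtain a cycle of $p_0$-steps and $\leq^*$-steps in $Y$, which has no strict step. Thus some complete and transitive relation $\preceq_N$ meets the requirements.

For Borel $f:C\to Y$ and $u\in C_N$, let $f_u(x)=f(u^\frown x)$. Fix a free ultrafilter $\mathcal{U}$ on $\N$. Write $(f,s)\trianglelefteq(g,t)$ if there are sets $A_N,B_N\subseteq C_N$ such that $f_u\preceq_Ng_v$ for all $u\in A_N$ and $v\in B_N$, and such that the proportion of the extensions of $s$ that lie in $A_N$, and of $t$ that lie in $B_N$, tends to one along $\mathcal{U}$. Define $\vartriangleleft$ in the same way from $\prec_N$.

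\emph{Step 2: separation.} Let $f,g,s,t$ be as in the lemma. We find apart extensions with $(f,s')\trianglelefteq(g,t')$, or with $(f,s')\vartriangleleft(g,t')$ in the strict case. Call a pair $(u,v)$ of extensions of $s,t$ in $C_N$ \emph{good} if $f_u\preceq_Ng_v$, or $f_u\prec_Ng_v$ in the strict case, and \emph{bad} otherwise. Apart pairs are good by (c), and bad pairs satisfy $g_v\preceq_Nf_u$.

List the extensions $u_1,\ldots,u_h$ of $s$ in decreasing order of $f_u$, and the extensions $v_1,\ldots,v_h$ of $t$ in increasing order of $g_v$. Let $j$ be the number of bad pairs $(u_i,v_i)$. Then $(u_i,v_l)$ is bad for $i,l\leq j$ and good for $i,l>j$. If $j/h$ tends to zero along $\mathcal{U}$, we can take $s'=s$ and $t'=t$.

Otherwise, there is $\theta>0$ with $j/h>\theta$ for $\mathcal{U}$-most $N$. Choose $n\geq|s|$ with $\sum_{i\geq n}1/k_i<\theta$. By averaging, there are $s_0,t_0\in C_n$ extending $s,t$ such that, for $\mathcal{U}$-most $N$, more than a proportion $\theta$ of the extensions of $s_0$ are among $u_1,\ldots,u_j$, and more than a proportion $\theta$ of those of $t_0$ are among $v_1,\ldots,v_j$. Choose apart $s',t'\in C_n$ extending $s,t$, with $s'$ apart from $t_0$ and $t'$ apart from $s_0$. For such an $N$, let $u,v\in C_N$ extend $s',t'$. Less than a proportion $\theta$ of the extensions of $t_0$ fail to be apart from $u$, so $u$ is apart from some $v_l$ with $l\leq j$. Likewise, $v$ is apart from some $u_i$ with $i\leq j$. Therefore
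\[f_u\preceq_Ng_{v_l}\preceq_Nf_{u_i}\preceq_Ng_v,\]
and the first comparison is strict in the strict case. So all such pairs $(u,v)$ are good.

\emph{Step 3: requirements in $V[G]$.} Let $c=c_G$. On $Y\cap V[G]$, impose the requirements of $p_0$ and of $\leq^*$. In addition, require $f(c+\gamma)\preceq g(c+\delta)$ whenever $(f,s)\trianglelefteq(g,t)$, $c+\gamma\in[s]$, and $c+\delta\in[t]$, and require this strictly if $(f,s)\vartriangleleft(g,t)$. The system is the same for all translates of $G$.

Suppose it has a cycle with a strict step. After contracting runs of $\leq^*$-steps, all points of the cycle lie in $V[c]$, so they are values at $c$ of Borel functions in $V$. Represent the ends of $p_0$-steps by constant functions and the ends of the additional steps by $f(\cdot+\gamma)$ and $g(\cdot+\delta)$. Where a point gets two representations, join them by a $\leq^*$-step. Take an initial segment $s^*$ of $c$ that forces all the $\leq^*$-steps, with their strictness, and all the relations $c+\gamma\in[s]$ and $c+\delta\in[t]$ that were used. The extensions of $s^*$ make up a fixed positive proportion of $C_N$. So for $\mathcal{U}$-most $N$, one of them, $u$, has $u+\gamma\in A_N$ and $u+\delta\in B_N$ for each of the finitely many additional steps. Replacing each representing function $f$ by $f_u$ gives a cycle in $\preceq_N$ with a strict step, which is impossible.

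\emph{Step 4: meeting the requirements invariantly.} In $V$, let $\mathcal{N}$ be a $\Gamma$-invariant set of names for elements of $Y$ whose values exhaust $Y\cap V[G]$. For $a,b\in\mathcal{N}$, the Boolean values of ``$a\preceq b$ is required'' and ``$a\prec b$ is required'' are clopen sets. Each $z\in Z$ thus determines a system of requirements on $\mathcal{N}$, namely those whose Boolean values contain $z$. This system is consistent by Step 3.

Let $\Omega\subseteq Z\times2^{\mathcal{N}\times\mathcal{N}}$ consist of the pairs $(z,\sqsubseteq)$ in which $\sqsubseteq$ is complete and transitive and meets the requirements of $z$. It is nonempty, compact, and $\Gamma$-invariant. A minimal subflow of $\Omega$ projects homeomorphically onto $Z$, so it is the graph of a continuous equivariant map $z\mapsto{\sqsubseteq_z}$. Put $a(G)\preceq_Gb(G)$ if the clopen set $\{z\mid a\sqsubseteq_zb\}$ is in $G$. This is well defined, since equal values are required to be indifferent. It is complete and transitive, meets the requirements of Step 3, and is invariant by equivariance. Step 2 gives the remaining property.
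\end{proof}

An \emph{invariant cut} is a name $K$ for a $\preceq_G$-downward closed subset of $Y\cap V[G]$ with $K(\gamma G)=K(G)$ for all $\gamma$ and $G$. We identify names that are forced to be equal. By the zero-one law, whether $K(G)\subseteq K'(G)$ does not depend on $G$, so the invariant cuts form a linearly ordered set in $V$. The \emph{position} of $a\in Y\cap V[G]$ is the initial segment $\{K\mid a\notin K(G)\}$ of this set. Positions increase weakly with $a$, and they can be compared by inclusion even when they come from different filters. A position is \emph{sharp} if it belongs to $V$ and the elements that have it form a single indifference class. Sharpness does not depend on $G$ either.

Elements whose positions are in $V$ and not sharp can be moved clear of themselves, all at once.

\begin{lemma}\label{move}
Let a nonempty clopen set $q$ force that the names $a_1,\ldots,a_m$ have positions $P_1,\ldots,P_m\in V$, none of them sharp. Then there are $G$ and $\gamma,\gamma'\in\Gamma$ with $q\in\gamma G\cap\gamma'G$ such that, for each position $P$, the $a_j(\gamma G)$ with $P_j=P$ lie either all strictly below or all strictly above the $a_j(\gamma'G)$ with $P_j=P$.
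\end{lemma}

\begin{proof}
We use induction on the number of distinct positions; if there are none, there is nothing to prove. Fix one of them, $P$, and let $J(G)=\{a_j(G)\mid P_j=P\}$. Shrink $q$ so that it forces a particular name $a$ to be least in $J(G)$.

The elements weakly below some member of $\{a(\delta G)\mid q\in\delta G\}$ form an invariant cut, and so do the elements strictly below some member. An invariant cut contains either all or none of the elements of position $P$. The first cut contains all of them. As they are not all indifferent, the second contains some, and hence all. So there are $G$ and $\delta$ with $q\in G\cap\delta G$ such that $J(G)$ lies strictly below $J(\delta G)$. Let $q'\subseteq q$ force this.

Apply the induction hypothesis to $q'$ and the names for $a_j(G)$ and $a_j(\delta G)$ with $P_j\neq P$, obtaining $G,\eta,\eta'$. By symmetry, we may assume $\max J(\eta G)\preceq_G\max J(\eta'G)$. Then $J(\eta G)$ lies strictly below $J((\delta+\eta')G)$, and we take $\gamma=\eta$ and $\gamma'=\delta+\eta'$.
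\end{proof}

\subsection*{Merging rankings}

For filters $G_1,G_2,\ldots$ we write $c_i=c_{G_i}$ and $Y_i=Y\cap V[G_i]$. A \emph{pair condition} is a pair of boxes whose stems have the same length and are apart. We order pair conditions by inclusion. Either box can be shrunk at will, since the stem of the other can then be lengthened. So this poset adds a \emph{generic pair} $(G_1,G_2)$ of generic filters, and $(c_1,c_2)$ is Cohen generic in the space of apart pairs.

Let $Q(c_1)\in V[c_1]$ be the poset of boxes whose stems are apart from the corresponding initial segment of $c_1$. The pair conditions are dense in the iteration that adds $G_1$ and then forces with $Q(c_1)$: decide the second box, and lengthen the stems to a common length. Hence $G_2$ is generic over $V[G_1]$ for a poset in $V[c_1]$, and the same holds with the indices exchanged.

\begin{lemma}\label{pair}
Let $(G_1,G_2)$ be a generic pair, $a\in Y_1$, and $b\in Y_2$.
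\begin{enumerate}
\item[(a)] If $a$ and $b$ have the same position, then this position belongs to $V$.
\item[(b)] If $a\leq^*b$, then either the position of $a$ is smaller than that of $b$, or they have the same sharp position and $b\leq^*a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(q_1,q_2)$ force the positions to be equal. It suffices to show that $q_1$ decides $a\in K$ for every invariant cut $K$. If not, there are boxes $q',q''\subseteq q_1$ with stems of equal length that decide it in opposite ways. Lengthen the stem of $q_2$ so that it is apart from both, shrink the result to a box that decides $b\in K$, and lengthen the stems of $q'$ and $q''$ to obtain two pair conditions. One of them forces the positions to differ, a contradiction.

(b) Two applications of Lemma \ref{between} give Borel functions $f,g$ in $V$ with
\begin{equation}\label{chain}
a\leq^*f(c_1)\leq^*g(c_2)\leq^*b.
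\end{equation}
By genericity, some initial segments $s',t'$ of $c_1,c_2$ satisfy the conclusion of Lemma \ref{invariant}, in its strict form if $f(c_1)<^*g(c_2)$. Define invariant cuts by
\begin{align*}
K(G)&=\{y\mid y\preceq_Gf(d)\text{ for some }d\in[s']\cap(c_G+\Gamma)\},\\
K'(G)&=\{y\mid y\prec_Gg(e)\text{ for all }e\in[t']\cap(c_G+\Gamma)\}.
\end{align*}
Then $a\in K(G_1)$ and $b\notin K'(G_2)$. Suppose the position of $a$ is not smaller than that of $b$. Then $b\in K(G_2)$ and $a\notin K'(G_1)$, so $K\setminus K'$ is nonempty. This excludes the strict form, which gives $K\subseteq K'$. Any $y,y'\in K(G)\setminus K'(G)$ satisfy $y\preceq_Gf(d)\preceq_Gg(e)\preceq_Gy'$ for suitable $d,e$. So $K\setminus K'$ is a single indifference class, whose position consists of the invariant cuts contained in $K'$ and is sharp. The class contains $a$ and $f(c_1)$ when evaluated at $G_1$, and $g(c_2)$ and $b$ when evaluated at $G_2$. Hence none of the three steps in \eqref{chain} is strict.
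\end{proof}

Given $G_1,\ldots,G_n$, let $L_i$ be the linear order of those indifference classes in $Y_i$ whose position is not sharp. An \emph{interleaving} is a linear order on a subset of the disjoint union of the $L_i$ that agrees with each $L_i$ and puts smaller positions first. Two linear orders that agree on their common domain have a common linear extension, which we call an \emph{amalgam}. In particular, any element can be added to a finite interleaving, and forcing with finite interleavings adds an interleaving $I$ of the whole union.

Such an $I$ defines a complete and transitive relation $\preceq_I$ on the disjoint union of the $Y_i$. We compare positions first, declare all elements with the same sharp position indifferent, and use $I$ within every other position. For a generic pair, Lemma \ref{pair}(b) and its mirror image show that $\preceq_I$ meets the requirements of $\leq^*$. In particular, the two copies of an element of $Y_1\cap Y_2$ are indifferent. So $\preceq_I$ induces a ranking $p(G_1,G_2,I)$ of $Y_1\cup Y_2$. It belongs to $\mathbb{P}$ and extends $p_0$.

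From now on, indices of filters are taken modulo five.

\begin{lemma}\label{mutual}
Let $I$ be a generic interleaving of $L_1,\ldots,L_5$ over $M=V[G_1,\ldots,G_5]$, and let $I_i$ be its restriction to $L_i\sqcup L_{i+1}$. For $i\neq j$, the interleavings $I_i$ and $I_j$ are mutually generic over $M$.
\end{lemma}

\begin{proof}
It suffices to find a dense set of finite interleavings $w$ with the following property: if $w'$ and $w''$ are finite extensions of the restrictions of $w$ to $L_i\sqcup L_{i+1}$ and $L_j\sqcup L_{j+1}$, within these sets, then $w,w',w''$ have a common extension. We can treat each position separately. If the two index pairs are disjoint, every $w$ has the property: amalgamate with $w'$ and then with $w''$.

Otherwise, say the pairs are $\{1,2\}$ and $\{2,3\}$. The elements of $w$ in $L_2$ divide both the rest of $L_2$ and the rest of $w$ into gaps. If a gap has finitely many elements of $L_2$, add all of them to $w$. If it has infinitely many, add one between any two consecutive elements of $w$ in the gap. After this extension, each gap contains either no element of $L_2$ or at most one element of $w$.

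Given $w'$ and $w''$, extend them so that they contain the same elements of $L_2$. In a gap without elements of $L_2$, amalgamate $w$ with $w'$ and then with $w''$. In any other gap, amalgamate $w'$ with $w''$, and put the element of $w$ anywhere if it comes from $L_4$ or $L_5$. This gives a common extension.
\end{proof}

\subsection*{The pentagon}

\begin{proof}[Proof of Theorem \ref{zame}]
\emph{One edge.} Take a generic pair $(G_1,G_2)$ and a generic interleaving $I$. Since $c_1$ and $c_2$ are apart, some extension of $p(G_1,G_2,I)$ forces $c_1\mathrel{\dot R}c_2$ or forces $c_2\mathrel{\dot R}c_1$. By symmetry, assume the former. The existence of such an extension can be expressed in $V[G_1,G_2,I]$, so it is forced over $V[G_1,G_2]$ by a finite interleaving $w$. We may delete from $w$ the elements in positions where $w$ meets only one of $L_1,L_2$, since their places are determined anyway. The remaining positions are in $V$ by Lemma \ref{pair}(a).

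Choose names $a_1,\ldots,a_m$ and $b_1,\ldots,b_n$ for representatives of the remaining elements of $L_1$ and $L_2$, and regard $w$ as an order on these symbols. There is then a pair condition $(q_1,q_2)$ such that $q_1$ forces the positions and the order of the $a_j$, $q_2$ does the same for the $b_l$, and the following holds.
\begin{enumerate}
\item[$(\dagger)$] For every generic pair $(G_1,G_2)$ with $q_1\in G_1$ and $q_2\in G_2$, and every generic interleaving $I$ that orders the $a_j(G_1)$ and $b_l(G_2)$ as $w$ does, some extension of $p(G_1,G_2,I)$ forces $c_1\mathrel{\dot R}c_2$.
\end{enumerate}

\emph{Joints.} Let $\varepsilon$ assign a sign to each of the finitely many positions involved. An \emph{$\varepsilon$-joint} for a pair condition $(\ell,r)$ below $(q_1,q_2)$ consists of a box $q\subseteq\ell$ and $\tau\in\Gamma$ with $\tau q\subseteq r$ such that $q$ forces the following. In each position $P$, all the $a_j(G)$ lie strictly above all the $b_l(\tau G)$ if $\varepsilon(P)=+$, and strictly below them if $\varepsilon(P)=-$.

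For every $(\ell,r)$ there is an $\varepsilon$ for which both an $\varepsilon$-joint and a $(-\varepsilon)$-joint exist. Indeed, choose $\delta$ such that $\ell\cap(-\delta)r$ is nonempty, and apply Lemma \ref{move} to this set and the names for $a_j(G)$ and $b_l(\delta G)$. A suitable box in $\gamma G$ together with $\tau=\delta+\gamma'-\gamma$ is a joint, and exchanging $\gamma$ and $\gamma'$ reverses all signs. If some $\varepsilon$ fails to have this property for a condition, it fails for all stronger conditions. There are only finitely many $\varepsilon$, so we can strengthen $(q_1,q_2)$ and fix one $\varepsilon$ that works for every condition below it.

\emph{Five edges.} Start with ten boxes, $\ell_i=q_1$ and $r_i=q_2$ for $i=1,\ldots,5$, and treat the indices one after another. To treat $i$, take a joint $(q,\tau_i)$ for $(\ell_i,r_i)$, with signs $-\varepsilon$ if $i=1$ and $\varepsilon$ otherwise, and replace $(\ell_i,r_i)$ by $(q,\tau_iq)$. Then lengthen the other stems so that every $(\ell_j,r_{j+1})$ is again a pair condition, $(\ell_j,r_j)$ is a pair condition for untreated $j$, and $r_j=\tau_j\ell_j$ for treated $j$. This can be done one digit at a time, because each untreated box and each treated pair has at most two forbidden digits in any coordinate.

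Now force with the tuples of boxes $(o_1,\ldots,o_5)$ such that $o_i\subseteq\ell_i$ and $(o_i,\tau_{i+1}o_{i+1})$ is a pair condition for every $i$. This adds filters $G_1,\ldots,G_5$. Consider a path of two, three, or four consecutive vertices, and the poset defined in the same way using only the edges of this path. Any strengthening of a condition along the path extends to the pentagon, again because at most two digits are forbidden. So the filters along the path are generic for the path poset. Two things follow. First, $(G_i,\tau_{i+1}G_{i+1})$ is a generic pair that contains $(q_1,q_2)$. Second, the argument given before Lemma \ref{pair} shows:
\begin{enumerate}
\item[$(\ddagger)$] The filter at an end of the path is generic over the model generated by the other filters on the path, for a poset in the model generated by its neighbor.
\end{enumerate}

Translating $G_i$ changes neither $L_i$ nor any position. Let $w_i$ be the copy of $w$ on the classes of the $a_j(G_i)$ and $b_l(\tau_{i+1}G_{i+1})$. In each position $P$, place the blocks $w_1,\ldots,w_5$ one after another, from bottom to top if $\varepsilon(P)=+$ and from top to bottom otherwise, keeping the order within each block. The result agrees with $L_2,\ldots,L_5$ because of the $\varepsilon$-joints. It agrees with $L_1$, whose $a_j$ lie in $w_1$ and whose $b_l$ lie in $w_5$, because of the $(-\varepsilon)$-joint. So it is a finite interleaving, and we extend it to a generic interleaving $I$ over $V[G_1,\ldots,G_5]$.

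Let $p_i=p(G_i,\tau_{i+1}G_{i+1},I_i)$ and $M_i=V[G_i,G_{i+1},I_i]$. By $(\dagger)$, Lemma \ref{mutual}, and the invariance of $\dot R$, some extension of $p_i$ forces $c_i\mathrel{\dot R}c_{i+1}$. For large $\lambda<\kappa$, some $\Coll(\omega,\lambda)$-extension of $M_i$ contains such a condition, and by homogeneity every one does. Take $\Coll(\omega,\lambda)$-filters $H_1,\ldots,H_5$ that are mutually generic over $V[G_1,\ldots,G_5,I]$. Choose $p_i'\in M_i[H_i]$ that extends $p_i$ and forces $c_i\mathrel{\dot R}c_{i+1}$, and let $D_i$ be its domain.

\emph{Compatibility.} By $(\ddagger)$, Lemma \ref{mutual}, and the product lemma for forcing, the triple $(G_1,I_1,H_1)$ is generic for a poset in $V[G_2]$ over each of the models $M_2[H_2]$ and $V[G_2,G_3,G_4,I_3,H_3]$. So Lemma \ref{between} applies. If $a\in D_1$ and $b\in D_2$ are $\leq^*$-comparable, some element of $Y_2$ lies between them. The same holds after rotating the indices. If $a\in D_1$ and $b\in D_3$ are comparable, some $a'\in Y_2\subseteq D_2$ lies between them, and then some element of $Y_3$ lies between $a'$ and $b$. Up to rotation, these cases cover all pairs of distinct edges, and they include the case $a=b$.

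Suppose the requirements of $p_1',\ldots,p_5'$ and of $\leq^*$ on $D_1\cup\cdots\cup D_5$ had a cycle with a strict step. Insert the intermediate elements just found. We obtain a cycle with a strict step in which every step is a comparison of some $p_i'$, and in which the index changes only between $i-1$ and $i$, at a point of $Y_i$. The index must change somewhere, since each $p_i'$ is transitive. A maximal run of steps with index $i$ begins and ends in $Y_i\sqcup Y_{i+1}$, so it can be replaced by one comparison of $p_i$, which is a comparison of $\preceq_I$. This gives a cycle with a strict step in the transitive relation $\preceq_I$, which is impossible.

The requirements are therefore consistent, and some condition in $\mathbb{P}$ extends all the $p_i'$. It extends $p_0$ and forces
\[c_1\mathrel{\dot R}c_2\mathrel{\dot R}c_3\mathrel{\dot R}c_4\mathrel{\dot R}c_5\mathrel{\dot R}c_1,\]
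contradicting the acyclicity of $\dot R$.
\end{proof}

\section*{Proof of Theorem \ref{hansson}}

We start from Cohen's basic model $M$ of ZF, with its dense set $A\subseteq2^\N$ of Cohen reals. It has the following properties \citep{HalpernLevy1971}.
\begin{enumerate}
\item[(C1)] The Boolean prime ideal theorem holds, and hence so does Szpilrajn's theorem.
\item[(C2)] Every set is definable from $A$, ordinals, and finitely many members of $A$. We call these members \emph{parameters} of the set.
\item[(C3)] If a formula involving only $A$ and ordinals holds of distinct $a_1,\ldots,a_n\in A$, then it holds of all $a_1',\ldots,a_n'\in A$ sufficiently close to them.
\end{enumerate}
We color $A$ generically with two colors and, on each of infinitely many pieces, forget which color is which. A linear order would have to tell the colors apart. A completion with ties does not.

\begin{proof}[Proof of Theorem \ref{hansson}]
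Let $A_n$ consist of the members of $A$ whose first $1$ is in place $n$. Force over $M$ with finite partial functions from $A$ to $\{0,1\}$, adding $\chi:A\to\{0,1\}$. A finite set $h\subseteq\N$ acts on conditions by exchanging the colors on $A_n$ for each $n\in h$. These maps form an abelian group in which every element is its own inverse. Let $\Delta_m$ be the subgroup of those $h$ that contain no $n<m$. Let $M'$ be the symmetric extension given by the filter that the $\Delta_m$ generate. It satisfies ZF, and forcing below refers to truth in $M'$.\footnote{See \citet{Jech1973} for symmetric extensions, and \citet{Grigorieff1975} for ground models without choice.}

\emph{Choice for pairs fails.} The sequence of pairs $\{\chi|A_n,(1-\chi)|A_n\}$ has an invariant name, so it belongs to $M'$. Suppose $p$ forces that $\dot f$ is a choice function for it, where $\dot f$ is fixed by $\Delta_m$. Choose $n\geq m$ such that $A_n$ contains no parameter of $\dot f$ and no point of the domain of $p$, and extend $p$ to $q$ deciding which member of the $n$th pair is chosen. By (C3), we can replace the points of $A_n$ in the domain of $q$ by new points of $A_n$ without changing the decision. Exchanging the colors on $A_n$ then gives a condition that is compatible with $q$ and makes the opposite decision, a contradiction. In particular, the union of the pairs has no linear order in $M'$, and Szpilrajn's theorem fails there.

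\emph{Hansson's theorem holds.} Let $\leq$ be a preorder on a set $P$ in $M'$, with hereditarily symmetric names $\dot\leq$ and $\dot P$. Choose a finite $E\subseteq A$ that contains parameters for both names and such that $\chi|E$ forces $\dot\leq$ to be a preorder on $\dot P$. Choose $m$ so that $\Delta_m$ fixes both names and $\chi|E$.

Work in $M$. A \emph{record} is a pair $(\dot x,e)$, where $\dot x$ is a name occurring in $\dot P$ and $e$ is a condition extending $\chi|E$ whose domain contains parameters for $\dot x$. The group $\Delta_m$ acts on records. We require each record to be indifferent to its translates. We also require $(\dot x,e)\preceq(\dot y,e')$ if some common extension of $e$ and $e'$ forces $\dot x\leq\dot y$, and we require this strictly if some common extension forces $\dot x<\dot y$.

Suppose there is a cycle with a strict step. The requirements of the second kind are $\Delta_m$-invariant, so we can move all translations to the end. This leaves a chain of steps of the second kind from a record $\rho$ to a translate $h\rho$. Following the chain by its own $h$-translate leads back to $\rho$. We thus have records $(\dot x_i,e_i)$, indexed modulo some $n\geq2$, and conditions $p_i\supseteq e_i\cup e_{i+1}$ forcing $\dot x_i\leq\dot x_{i+1}$, at least one of which forces $\dot x_i<\dot x_{i+1}$.

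The $p_i$ may disagree about colors, and we remove the disagreements by splitting points. For $a\in A\setminus E$, consider the indices $i$ with $a$ in the domain of $p_i$, and link $i-1$ to $i$ if $a$ is in the domain of $e_i$. On each connected component, $p_i(a)$ is constant. For each $a$ and each of its components, choose a copy of $a$ in $A\setminus E$ close to $a$, with all copies distinct. Obtain $p_i'$ from $p_i$ by replacing each $a\notin E$ with its copy for the component of $i$. Obtain $\dot x_i'$ by making the same replacement in a fixed definition of $\dot x_i$ with parameters in the domain of $e_i$. Because of the links, the replacements for $i-1$ and for $i$ give the same $\dot x_i'$.

If the copies are close enough, (C3) shows that each $p_i'$ forces $\dot x_i'\leq\dot x_{i+1}'$, and forces the strict inequality where $p_i$ did. The union of the $p_i'$ is a condition extending $\chi|E$. It forces a cycle with a strict step in a preorder, which is impossible.

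The requirements are therefore consistent, and by (C1) some complete and transitive relation $\sqsubseteq$ on records meets them. Every $x\in P$ has a record $(\dot x,e)$ in which $\dot x$ names $x$ and $e\subseteq\chi$. If $x\leq y$, then any such records for $x$ and $y$ are related by $\sqsubseteq$, and strictly so if $x<y$. In particular, any two such records for the same element are indifferent. Comparing elements of $P$ by their records thus gives a complete and transitive relation that meets the requirements of $\leq$. Since each record is indifferent to its translates, the natural name for this relation is fixed by $\Delta_m$, and the relation belongs to $M'$.
\end{proof}

\section*{Discussion}

The proof of Theorem \ref{zame} uses acyclicity only to exclude cycles of length five. Some restriction of this kind is needed, because any ethical relation defines an asymmetric equitable relation that ranks almost all pairs.

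To see this, let $z\in\{0,1\}^\N$ be a sequence that is not eventually constant, and let $S(z)$ be the stream that repeats $z_n$ for $2^n$ periods. Through $S$, the ethical relation orders the class $[z]$ of finite modifications of $z$ like the integers, and the $z'\in[z]$ with $S(z')\succ S(1-z')$ form a final segment. Consider this segment and the corresponding one in $[1-z]$. If one of them is a whole class, the other is empty, and we select the former class. Otherwise both have least elements, and we select the class whose least element comes first lexicographically. Now let $x,y$ be streams each of which exceeds the other in infinitely many periods, as almost all pairs do. Put $z_n=1$ if $x$ is higher in the first period from $n$ on in which they differ, and $z_n=0$ otherwise. Prefer $x$ to $y$ if $[z]$ is selected over $[1-z]$. Finite permutations of $x$ and $y$ leave $[z]$ unchanged, and exchanging $x$ and $y$ replaces it by $[1-z]$. So ethical preferences always let the planner decide almost every pair equitably. In the model of Theorem \ref{zame}, such decisions must run in circles.

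Our two theorems use different models. We do not know whether Hansson's theorem for all preorders is consistent with ZF+DC and statement (ii), or whether Theorem \ref{zame} needs the inaccessible cardinal. \citet{FataliniSerafin2026} are able to remove it when only free ultrafilters are to be excluded.

\end{document}
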